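# Kernel-Based Reinforcement Learning Is Nearly Minimax Optimal for Every Convex Class of Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Kernel-based stochastic factorization* (KBSF) approximates a value function through a set of representative states. Its authors asked whether these states can turn prior knowledge into a smaller sample complexity, and what is gained by combining several models. We answer both questions for batch reinforcement learning.

Suppose that the optimal action-value functions lie in a symmetric convex class and that the dynamics are arbitrary. For every such class and every sampling design, KBSF with suitable signed kernels matches the error of the best possible algorithm, up to a logarithmic factor and a constant factor in the horizon. It follows that a class can be learned from polynomially many transitions if and only if it can be reproduced by averaging over polynomially many representative states. For $\beta$-smooth value functions in dimension $d$, horizon $H$ and accuracy $\epsilon$, the sample complexity is $H^{2+d/\min(\beta,2)}\epsilon^{-2-d/\beta}$, up to a logarithm. Thus no amount of smoothness removes the curse of dimensionality. For unions of convex classes, a committee of KBSF models is nearly optimal, and it can need exponentially fewer transitions than any single model.

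## 1 Introduction

In supervised learning, knowing that the target belongs to a small class of functions is enough to learn it from few examples. In reinforcement learning this is not so. An approximator is applied repeatedly to its own output, and a good regressor may amplify its errors without bound.

Kernel-based reinforcement learning (KBRL; Ormoneit and Sen, 2002) avoids this danger by only averaging. Barreto, Precup and Pineau (2014a) made it practical with KBSF, which routes the averages through a set of representative states. They closed their paper with two statistical questions. Can the choice of representative states, seen as a form of prior knowledge, overcome the curse of dimensionality? And how much can a committee of models improve on a single one?

Behind these questions lies a more basic one. Averaging looks like a conservative way to use prior knowledge, and one would expect a cleverer algorithm to do much better. Lower bounds are known for particular function classes (Zanette, 2021; Wang et al., 2021; Foster et al., 2022), but they do not say what can be learned with the class that a practitioner actually has.

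We determine this for every symmetric convex class, and find that no batch algorithm does much better than a kernel method. The reason is a duality. The convex program that searches for a stable and accurate kernel fails only when the class contains a function whose peak is missed by the data. Such a function can be hidden from every algorithm.

Section 2 gives the background, and Section 3 presents the duality. Section 4 describes the algorithm and proves the main result, Proposition 2, followed by its consequences for sample complexity. Section 5 treats committees. Section 6 discusses the scope of the results, Section 7 reviews previous work, and Section 8 concludes. The longer proofs are in the appendix.

## 2 Background

### 2.1 Markov decision processes and prior knowledge

We consider Markov decision processes (MDPs) with a compact metric state space $\mathbb S$, a finite action set $A$, and random rewards in $[-1,1]$. The discount factor is $\gamma=1-1/H$, and $H\ge1$ is called the *horizon*. We write $Q^*$ for the optimal action-value function, $V^*=\max_aQ^*(\cdot,a)$, and $\|\cdot\|$ for the supremum norm. Logarithms are natural unless a base is shown.

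**Definition 1.** A set $F$ of continuous functions $\mathbb S\to[-1,1]$ is *admissible* if it is compact under $\|\cdot\|$, convex, symmetric ($F=-F$), and contains the constant $1$. We write $\mathcal M(F,H)$ for the set of MDPs with horizon $H$ such that $Q^*(\cdot,a)\in F$ for every $a$.

Examples include the functions bounded by $1$ in a finite-dimensional feature space with an intercept, Hölder balls, and smooth additive models. Nothing is assumed about the transition probabilities.

### 2.2 Batch data

For each action $a$ we observe $n$ transitions $(s^a_i,r^a_i,\hat s^a_i)$. The start states $s^a_i$ are drawn independently from known distributions that do not depend on the MDP. Given the start states, the transitions are independent.

We call the choice of distributions a *design*. Let $\nu_a$ be the sum of the distributions of $s^a_1,\dots,s^a_n$, a measure of total mass $n$. This model includes the uniform sampling of Ormoneit and Sen (2002), as well as any fixed list of start states.

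### 2.3 Kernel-based stochastic factorization

Let $\bar S=\{\bar s_1,\dots,\bar s_m\}$ be the representative states. Weights $K^a_{ji}$ carry information from the transitions to $\bar S$, and weights $D_j(s)$ carry it from $\bar S$ to an arbitrary state. We consider the equations

$$
\tilde Q(s,a)=\sum_{j=1}^m D_j(s)\,\bar q_{ja},\qquad
\bar q_{ja}=\sum_{i=1}^n K^a_{ji}\Big[r^a_i+\gamma\max_{a'}\tilde Q(\hat s^a_i,a')\Big].\tag{1}
$$

We keep the name KBSF, although (1) differs from the original algorithm in two ways. The maximum is taken after interpolation, as in Barreto et al. (2014b), and the weights may be negative. Sections 4.1 and 4.3 show when each change can be undone.

## 3 Peaks

The following definition contains the quantity that governs the whole problem. We write $x_+=\max(x,0)$.

**Definition 2.** For $\alpha\in(0,1)$, the *$\alpha$-peak* of $f$ is
$$\mathrm{Pk}_\alpha(f)=\{s:|f(s)|>(1-\alpha)\|f\|\}.$$
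Given a finite measure $\nu$ and $\sigma\ge0$, the *peak modulus* of $F$ is

$$
\omega_\alpha(\nu,\sigma)=\max\Big\{\|f\|:\ f\in F,\ \int\big(|f|-(1-\alpha)\|f\|\big)_+^2\,d\nu\le\sigma^2\Big\}.\tag{2}
$$

A finite set is identified with its counting measure. Thus $\omega_\alpha(\bar S,0)$ is the norm of the largest function whose peak contains no representative state. The modulus is nondecreasing in $\sigma$, and replacing $f$ by $f/\sigma$ shows that

$$
\omega_\alpha(\nu,\sigma)\le\sigma\,\omega_\alpha(\nu,1)\qquad\text{for }\sigma\ge1.\tag{3}
$$

A small modulus yields a kernel. For $w\in L^2(\nu)$, let $\|w\|_1$ and $\|w\|_2$ be its norms with respect to $\nu$, and define its *bias* at $s$ by
$$b_s(w)=\max_{f\in F}\Big|f(s)-\int wf\,d\nu\Big|.$$

**Lemma 1.** *Let $\epsilon>0$ satisfy $\epsilon\ge\omega_\alpha(\nu,\sigma)$. If $\sigma=0$, assume that $\nu$ has finite support. Then for every $s\in\mathbb S$ there is a $w\in L^2(\nu)$ such that*

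$$
b_s(w)+\sigma\|w\|_2+(1-\alpha)\epsilon\|w\|_1\le\epsilon.\tag{4}
$$

*Proof.* The set
$$Z=\{z_1+z_2:\ \|z_1\|_2\le\sigma,\ |z_2|\le(1-\alpha)\epsilon\}$$
is convex and weakly compact in $L^2(\nu)$. Since $F$ is symmetric, the left side of (4) equals
$$\max_{(f,z)\in F\times Z}\Big[f(s)-\int w\,(f-z)\,d\nu\Big].$$
By the minimax theorem, its infimum over $w$ is $\max\{f(s):f\in F\cap Z\}$.

Suppose that some $f=z_1+z_2\in F\cap Z$ has $\|f\|>\epsilon$. Then $(|f|-(1-\alpha)\|f\|)_+\le|z_1|$ almost everywhere, so $f$ is feasible in (2). This contradicts $\epsilon\ge\omega_\alpha(\nu,\sigma)$. Hence the infimum is at most $\epsilon$. It is attained because the left side of (4) is convex, continuous and coercive. ∎

The first two terms of (4) are the bias and the standard deviation familiar from regression. The third accounts for errors of size $\epsilon$ that are fed back by dynamic programming.

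Conversely, a large modulus yields a hard MDP, because suitable dynamics explain all of a function except its peak.

**Lemma 2.** *Let $g\ge0$ be continuous, with maximum $M$ attained at $s^*$. Let $\gamma\in(0,1)$ and $\lambda\ge1$. There is a transition kernel $P$, which from each state either stays or jumps to $s^*$, such that*
$$\lambda g-\gamma Pg=(\lambda g-\gamma M)_+.$$

*Proof.* The number $\min(\lambda g(s),\gamma M)$ lies between $\gamma g(s)$ and $\gamma M$. Choose the jump probability at $s$ so that $\gamma Pg(s)$ equals it. ∎

The two lemmas suggest the principle behind all our results:

> *Either the class contains a large function whose peak the data miss, and some MDP hides it from every algorithm, or there is a kernel that reproduces the class and is stable under dynamic programming.*

## 4 KBSF with Optimal Kernels

We use Lemma 1 twice, once for each factor.

> **Algorithm 1.** *Input:* the class $F$, the design, the transitions, $\bar S$, and $\delta\in(0,1)$.
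>
> 1. Set $\alpha=1/(4H)$, $L=\log(2m|A|/\delta)$ and $\sigma=8\sqrt L$. Set
> $$\epsilon_1=\max\big\{\omega_{2\alpha}(\bar S,0),\ \max_a\omega_\alpha(\nu_a,\sigma)\big\},\qquad \epsilon_2=\epsilon_1/(1-2\alpha).$$
> 2. Let $D(s)$ be the weights given by Lemma 1 at $s$, with parameters $(\bar S,2\alpha,0,\epsilon_2)$.
> 3. For each $j$ and $a$, let $w$ be given by Lemma 1 at $\bar s_j$, with parameters $(\nu_a,\alpha,\sigma,\epsilon_1)$. Set $K^a_{ji}=w(s^a_i)$ if $|w(s^a_i)|\le\|w\|_2/\sqrt L$, and $K^a_{ji}=0$ otherwise.
> 4. Replace by zero any row with $(1-\alpha)\sum_i|K^a_{ji}|>1$.
> 5. Solve (1) by iteration and return $\tilde Q$.

### 4.1 A closer look at the approximation

The kernels solve convex programs that involve neither the rewards nor the next states. By (4) and Step 4, the absolute row sums of $D$ and $K$ are at most $(1-2\alpha)^{-1}$ and $(1-\alpha)^{-1}$, respectively. The iteration on $\bar q$ is therefore a contraction with factor

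$$
\frac{\gamma}{(1-\alpha)(1-2\alpha)}\le\frac{1-4\alpha}{1-3\alpha}\le1-\alpha.\tag{5}
$$

Like KBRL, the algorithm converges to a unique solution on every data set.

Suppose that $V^*$ also belongs to $F$, as it does when $|A|=1$. Then $\max_{a'}\tilde Q(\hat s,a')$ in (1) may be replaced by $\sum_jD_j(\hat s)\max_{a'}\bar q_{ja'}$, and the proof of Proposition 1 applies with its interpolation step used on $V^*$. This restores the original swap of the factors, so the iteration involves only $m\times m$ matrices.

### 4.2 Theoretical results

We first bound the error for any set of representative states, allowing the prior knowledge to be slightly wrong.

**Proposition 1.** *Suppose that $\|Q^*\|\le1$ and that each $Q^*(\cdot,a)$ is within distance $\rho$ of the admissible class $F$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\tilde Q-Q^*\|\le2\epsilon_1+51H\rho.$$

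*Proof.* Note that $0<\epsilon_1\le1$. Fix $j$ and $a$. Let $w$ be as in Step 3, let $w'$ be its truncation, and put
$$k_i=w'(s^a_i),\qquad y_i=r^a_i+\gamma V^*(\hat s^a_i).$$
Then $|y_i|\le2$ and $E[y_i\mid s_i^a]=Q^*(s_i^a,a)$.

For either sign, the variables $\pm k_iy_i+(1-\alpha)\epsilon_1|k_i|$ are independent and bounded by $3\|w\|_2/\sqrt L$. Their second moments sum to at most $9\|w\|_2^2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$
\pm\sum_ik_iy_i+(1-\alpha)\epsilon_1\sum_i|k_i|
\le\pm\int w'Q^*(\cdot,a)\,d\nu_a+(1-\alpha)\epsilon_1\|w\|_1+7\sqrt L\,\|w\|_2\tag{6}
$$

for all $j$, all $a$ and both signs. We work on this event.

Averaging (6) over the two signs and using (4) gives $(1-\alpha)\sum_i|k_i|\le1$. So Step 4 changes nothing. The truncation satisfies $\|w-w'\|_1\le\sqrt L\|w\|_2$, and (4) gives $\|w\|_1\le2$. Hence
$$\Big|\int w'Q^*(\cdot,a)\,d\nu_a-Q^*(\bar s_j,a)\Big|\le b_{\bar s_j}(w)+\sqrt L\|w\|_2+3\rho.$$
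Combining this with (6) and (4), we obtain

$$
\Big|\sum_ik_iy_i-Q^*(\bar s_j,a)\Big|+(1-\alpha)\epsilon_1\sum_i|k_i|\le\epsilon_1+3\rho.\tag{7}
$$

Put $x=6\rho/\alpha$, and suppose that $|\bar q_{ja}-Q^*(\bar s_j,a)|\le\epsilon_1+x$ for all $j$ and $a$. Applying (4) to $D(s)$ gives the interpolation bound

$$
|\tilde Q(s,a)-Q^*(s,a)|\le b_s(D(s))+3\rho+(\epsilon_1+x)\|D(s)\|_1\le\epsilon_2+3\rho+\frac{x}{1-2\alpha}.\tag{8}
$$

The same bound holds for $|\max_a\tilde Q(s,a)-V^*(s)|$. By (5) we have $\gamma\epsilon_2\le(1-\alpha)\epsilon_1$ and $\gamma\sum_i|k_i|\le1$. So (5), (7) and (8) show that the next iterate has error at most
$$(\epsilon_1+3\rho)+3\rho+(1-\alpha)x=\epsilon_1+x.$$

The contraction thus preserves the closed set of arrays $\bar q$ with error at most $\epsilon_1+x$, and its fixed point lies in this set. The claim follows from (8), since $1-2\alpha\ge1/2$ and $x=24H\rho$. ∎

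The next lemma, proved in the appendix, shows that a good design always yields a good set of representative states.

**Lemma 3.** *Let $\alpha\le1/4$, and let $\nu$ have total mass $n$. There is a set $\bar S$ of at most $n^3$ states with $\omega_{2\alpha}(\bar S,0)\le5\,\omega_\alpha(\nu,1)$.*

We can now state the main result.

**Proposition 2.** *Fix an admissible class $F$, a design, and $H\ge1$. Let*
$$\omega(F)=\max_a\omega_{1/(4H)}(\nu_a,1).$$

*(i) There is a set of at most $n^3$ representative states such that, on every MDP in $\mathcal M(F,H)$, Algorithm 1 satisfies*
$$\|\tilde Q-Q^*\|\le16\sqrt{\log(2n^3|A|/\delta)}\;\omega(F)$$
*with probability at least $1-\delta$.*

*(ii) For every estimator $\hat Q$ there is an MDP in $\mathcal M(F,8H)$ on which $\|\hat Q-Q^*\|\ge\omega(F)/8$ with probability greater than $1/4$.*

*(iii) Let $|A|\ge2$. For every algorithm that returns a stationary policy $\pi$, there is an MDP in $\mathcal M(F,16H)$ on which $\|V^*-V^\pi\|\ge\omega(F)/2$ with probability greater than $1/4$.*

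*Proof.* For (i), take $\bar S$ from Lemma 3, applied to any $\nu_a$. Since $\sigma\ge5$, inequality (3) gives $\epsilon_1\le\sigma\omega(F)$. Now apply Proposition 1 with $\rho=0$.

For the lower bounds, let $\alpha=1/(4H)$, and let $a$ and $f$ attain $M=\omega(F)$. By symmetry we may assume that $f(s^*)=M$ for some state $s^*$. The function $g=(f+M)/2$ belongs to $F$, is nonnegative, and has maximum $M$ at $s^*$. By (2),

$$
\int\big(g-(1-\alpha/2)M\big)_+^2\,d\nu_a\le\tfrac14.\tag{9}
$$

In each case we construct two MDPs, indexed by $v\in\{0,1\}$, that differ only in the rewards of action $a$. These rewards are $\pm1$ and independent of the next state.

*(ii)* Here the discount factor is $\gamma=1-\alpha/2$. Write $g=f_1-f_0$ with $f_0,f_1\in F$, for instance with $f_0=0$. Let $V_v=f_v/4$.

Action $a$ follows the kernel $P$ of Lemma 2 with $\lambda=1$, and has mean reward $V_v-\gamma PV_v\in[-\frac12,\frac12]$. Every other action pays $-\frac12$ and moves to $s^*$.

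The backup of $V_v$ under $a$ is $V_v$. Under any other action it is the constant $-\frac12+\gamma V_v(s^*)\in[-\frac34,-\frac14]$, which is at most $V_v$. Hence $V^*=V_v$, and both MDPs belong to $\mathcal M(F,8H)$.

The mean rewards differ by $(g-\gamma M)_+/4$. By (9), the Kullback–Leibler divergence between the two laws of the data is at most $\frac43\cdot\frac1{16}\cdot\frac14<\frac12$. The two values of $Q^*(s^*,a)$ differ by $M/4$, so the two-point bound of Appendix A.1 proves (ii).

*(iii)* Here $\gamma=1-\eta$, with $\eta=\alpha/4\le1/16$. Use Lemma 2 with $\lambda=1+\eta$, and let $h=(\lambda g-\gamma M)_+$. Action $a$ follows $P$ and has mean reward $vh-\eta g$. Every other action stays in place and pays $0$.

The backups of $vg$ are $(v\lambda-\eta)g$ under $a$ and $v\gamma g$ under the other actions. Both belong to $F$, and their maximum is $vg$. Hence $V^*=vg$, and both MDPs belong to $\mathcal M(F,16H)$.

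Since $\gamma/\lambda\ge1-\alpha/2$, inequality (9) bounds the divergence by $\lambda^2/(4(1-\eta^2))<\frac12$.

The state $s^*$ is absorbing, and action $a$ has mean reward $(2v-1)\eta M$ there. A policy that chooses $a$ at $s^*$ with probability $p$ therefore loses $pM$ if $v=0$, and $(1-p)M$ if $v=1$. The two-point bound proves (iii). ∎

Only the class $F$ is shared between the upper and lower bounds. The competing algorithms in (ii) and (iii) may be nonlinear, randomized and computationally unbounded.

### 4.3 Representative states and sample complexity

Let $N(H,\epsilon)$ be the least $n$ for which some design and some estimator achieve $\|\hat Q-Q^*\|\le\epsilon$ with probability at least $3/4$, on every MDP in $\mathcal M(F,H)$. We compare $N$ with two ways of counting representative states.

The first count allows fractions of states. Let $m^*(\alpha,\epsilon)$ be the infimum of the total mass of a measure that gives mass at least $1$ to $\mathrm{Pk}_\alpha(f)$ for every $f\in F$ with $\|f\|\ge\epsilon$.

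**Proposition 3.** *There are absolute constants $c,C>0$ such that, for every admissible $F$, $H\ge8$ and $\epsilon\le1/9$,*

$$
c\,\frac{H^2}{\epsilon^2}\,m^*\!\Big(\frac2H,9\epsilon\Big)\ \le\ N(H,\epsilon)\ \le\ C\,\frac{H^2}{\epsilon^2}\,\bar m\,\log\frac{\bar mH|A|}{\epsilon},
\qquad \bar m=m^*\!\Big(\frac1{8H},\frac\epsilon{10}\Big).
$$

Every convex class therefore behaves like a table with $m^*$ states, each of which requires about $H^2/\epsilon^2$ samples.

The second count concerns ordinary stochastic factors. Let $m^+(\alpha)$ be the least size of a set $\bar S$ that admits *probability vectors* $D(s)$ with
$$\Big|f(s)-\sum_jD_j(s)f(\bar s_j)\Big|\le\alpha\qquad\text{for all }f\in F\text{ and }s\in\mathbb S.$$

**Proposition 4.** *For every admissible $F$, $H\ge8$ and $\epsilon\le1/100$,*

$$
m^+\!\Big(\frac8H\Big)^{1/3}\ \le\ N(H,\epsilon)\ \le\ m\Big\lceil\frac{32H^2}{\epsilon^2}\log(8m|A|)\Big\rceil,
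\qquad m=m^+\!\Big(\frac{\epsilon}{2H}\Big).
$$

*The upper bound is attained by (1) with stochastic $D$ and $K$.*

Both propositions are proved in the appendix.

Consider now a sequence of admissible classes indexed by a dimension $d$, with $A$ fixed. By Proposition 4, **$N$ is polynomial in $(d,H,1/\epsilon)$ if and only if $m^+(\alpha)$ is polynomial in $(d,1/\alpha)$.** This answers the first question of Barreto et al. (2014a). Representative states with stochastic weights overcome the curse of dimensionality whenever any batch algorithm can.

### 4.4 Smooth value functions

Let $\mathbb S$ be the torus $\mathbb R^d/\mathbb Z^d$, let $\beta>0$, and put $\ell=\lceil\beta\rceil-1$. Let $F_\beta$ be the class of functions bounded by $1$ whose partial derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $1$.

**Proposition 5.** *There are constants $c,C,\epsilon_0>0$, depending only on $\beta$ and $d$, such that for $F=F_\beta$, $H\ge8$ and $\epsilon\le\epsilon_0$,*

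$$
c\ \le\ \frac{N(H,\epsilon)}{H^{2+d/\min(\beta,2)}\;\epsilon^{-2-d/\beta}}\ \le\ C\log\frac{H|A|}{\epsilon}.
$$

*The upper bound is attained by Algorithm 1 with uniform sampling and a grid of $O(H^{d/\min(\beta,2)}\epsilon^{-d/\beta})$ representative states.*

The proof is in the appendix. The exponent of $1/\epsilon$ is that of nonparametric regression, and it tends to $2$ as $\beta$ grows. The exponent of $H$ stops improving at $\beta=2$. However smooth a function is, it can fall quadratically from its maximum, and this leaves a factor $H^{d/2}$ that no batch algorithm avoids.

## 5 Committees

Prior knowledge is often not convex. The value function may depend on a few unknown coordinates. It may also be computed by a network with unknown hidden weights and a bounded linear output layer. In both cases we have a family $(F_\theta)$ of admissible classes, and the MDP belongs to $\mathcal M(F_\theta,H)$ for an unknown $\theta$.

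Let $F_{\theta\theta'}$ be the convex hull of $F_\theta\cup F_{\theta'}$, which is again admissible. Choose members $F_1,\dots,F_J$ of the family so that every $F_\theta$ lies in the $\rho$-neighborhood of one of them. For a finite family we may take $\rho=0$.

The committee runs Algorithm 1 on the same data once for each class $F_{ij}$, with confidence parameter $\delta/J$ and representative states from Lemma 3. This produces estimates $\tilde Q_{ij}=\tilde Q_{ji}$. It then returns $\tilde Q_{ii}$ for an index $i$ that minimizes
$$\max_j\|\tilde Q_{ii}-\tilde Q_{ij}\|.$$

### 5.1 Theoretical results

**Proposition 6.** *On every MDP in $\bigcup_\theta\mathcal M(F_\theta,H)$, with probability at least $1-\delta$, the committee has error at most*
$$48\sqrt{\log(2n^3|A|J/\delta)}\ \max_{i,j}\omega(F_{ij})+153H\rho.$$
*Conversely, every estimator has error at least $\max_{i,j}\omega(F_{ij})/8$, with probability greater than $1/4$, on some MDP in $\bigcup_\theta\mathcal M(F_\theta,8H)$.*

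*Proof.* Let $F_k$ be within $\rho$ of the true class, and let $e$ be one third of the stated upper bound. By Proposition 1, Lemma 3 and a union bound, with probability at least $1-\delta$ all the estimates $\tilde Q_{kj}$ have error at most $e$.

The selection criterion is then at most $2e$ at $k$, and hence also at the selected index $i$. Therefore
$$\|\tilde Q_{ii}-Q^*\|\le\|\tilde Q_{ii}-\tilde Q_{ik}\|+\|\tilde Q_{ik}-Q^*\|\le3e.$$

For the converse, repeat the proof of Proposition 2(ii) with the class $F_{ij}$. Any $g\in F_{ij}$ can be written as $f_1-f_0$ with $f_1\in F_i$ and $f_0\in F_j$. The action-value functions of the two MDPs are $f_v/4$ and constants. So one MDP belongs to $\mathcal M(F_i,8H)$ and the other to $\mathcal M(F_j,8H)$. ∎

A committee thus pays for the convex hulls of *pairs* of classes. A single kernel pays for the convex hull of the whole family, and the difference can be exponential.

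To state this, take $|A|=1$. Call an estimator *linear* if it has the form $\hat V(s)=\sum_ic_i(s)r_i$. The coefficients may depend on all start and next states and on internal randomness, but not on the rewards. This covers KBRL, KBSF with random or clustered representative states, least-squares temporal-difference learning, and any plain average of these.

**Proposition 7.** *Let $\mathbb S=[0,1]^d$, $|A|=1$, $H\ge4$ and $\epsilon\le1$, and let the start states be uniform. Let $F_j$ be the class of $1$-Lipschitz functions of the $j$th coordinate that are bounded by $1$. Over $\bigcup_j\mathcal M(F_j,H)$:*

*(i) The committee, clipped to $[-1,1]$, has expected error at most $\epsilon$ with $n=O\big((H/\epsilon)^4\log(dH/\epsilon)\big)$.*

*(ii) Every linear estimator has worst-case expected error at least $1/4$ whenever $n\le e^{d/8}/2$.*

*Proof.* (i) Put $\alpha=1/(4H)$, $\epsilon'=\epsilon/60$, $u=\alpha\epsilon'/2$ and $\delta=\epsilon/4$. A function $f\in F_{ij}$ depends on at most two coordinates and is $1$-Lipschitz in their maximum norm. If $\|f\|\ge\epsilon'$, then $|f|-(1-\alpha)\|f\|\ge u$ on a set of volume at least $u^2$.

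Hence $\omega_\alpha(\nu,\sigma)\le\epsilon'$ as soon as $nu^4>\sigma^2$. This holds for the stated $n$, since $\sigma^2\le64\log(8n^3d/\epsilon)$. Lemma 3 then gives $\epsilon_1\le5\epsilon'$. By Proposition 1 and the selection argument above, the error is at most $30\epsilon'=\epsilon/2$ with probability at least $1-\delta$. Otherwise it is at most $2$.

(ii) Let $e_j(s)=s_j$ and $g=\frac1d\sum_je_j$. Take $P$ from Lemma 2, with $\lambda=1$ and $s^*=(1,\dots,1)$. The $j$th MDP has transitions $P$ and deterministic rewards $(e_j-\gamma Pe_j)/2$, so its value function is $e_j/2\in F_j$.

These $d$ MDPs can be run on the same start and next states. The average of their rewards is $(g-\gamma)_+/2$. By Hoeffding's inequality, a uniform state has $g>3/4$ with probability at most $e^{-d/8}$. So, with probability at least $1/2$, the average reward vanishes on every sample.

On this event, linearity forces the $d$ estimates at $s^*$ to average to $0$, whereas each true value is $1/2$. The expected error, averaged over $j$, is therefore at least $1/4$. ∎

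This gives an answer to the second question of Barreto et al. (2014a). Combining models can reduce the dependence on $d$ from exponential to logarithmic, but the combination must be nonlinear.

## 6 Discussion

### 6.1 Data collected along trajectories

Many experiments with KBSF use trajectories of a random policy rather than isolated transitions. Such trajectories change the lower bound little: the relevant horizon shrinks only by a logarithmic factor.

**Proposition 8.** *Let $\mathbb S$ be connected and $|A|\ge2$. Suppose that the data are $n$ transitions along trajectories of prescribed lengths, with initial states drawn from a distribution $\mu$ and uniformly random actions. Let $k=\lceil\log_2(16n)\rceil$, $H\ge8k$ and $\epsilon\le1/9$. If some estimator has error at most $\epsilon$ with probability at least $3/4$ throughout $\mathcal M(F,H)$, then*
$$n\ge m^*(2k/H,9\epsilon)/16.$$

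The proof is in the appendix.

### 6.2 Limitations

The results do not cover learners that choose their queries adaptively. With one action and a simulator, for example, rollouts reduce the problem to regression.

Proposition 2 compares horizons $H$ and $8H$. In Proposition 5 this affects only the constants, but those constants may grow exponentially with $d$.

The sharp bounds concern value functions. A greedy policy loses at most $2H\|\tilde Q-Q^*\|$, so the upper and lower bounds for policies differ by a further factor of order $H$.

Finally, the cost of computing the kernels depends on how $F$ is described. We make no general claim about running time.

## 7 Previous Work

The sufficient conditions used here have a long history. Gordon (1995) proved that averagers are stable. Tsitsiklis and Van Roy (1996) allowed signed combinations of representative states with total weight below $1/\gamma$. Zanette et al. (2019) derived sample bounds under a similar condition on linear features, and Yang and Wang (2019) studied anchor states. The upper bound in Proposition 4 is the standard argument of this literature. Our contribution is to show that a condition of this kind is also necessary, for every convex class and against all batch algorithms.

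The closest lower bound is due to Zanette (2021). For linear features ranging over a $d$-dimensional Euclidean ball, he hides the reward in a cap that the design misses, and obtains a bound of the form $H^{\Omega(d)}$. Lemma 2 carries that idea over to arbitrary functions. Wang et al. (2021), Amortila et al. (2020) and Foster et al. (2022) construct other hard classes.

There are also earlier characterizations. Perdomo et al. (2023) determine when linear policy evaluation succeeds on a given instance. Jia et al. (2024) relate offline evaluation to concentrability in an aggregated MDP, with lower bounds obtained by enlarging the state space. In Proposition 2, the state space, the class and the design are all given, and only the MDP is chosen adversarially.

Nonparametric analyses such as those of Shah and Xie (2018), Domingues et al. (2021) and Maran et al. (2024) assume regularity of the dynamics or of the Bellman operator. Proposition 5 assumes regularity of $Q^*$ alone.

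In statistics, the near optimality of linear estimators over convex classes, and its expression through a modulus, are due to Ibragimov and Khas'minskii (1985) and Donoho (1994). Lemma 1 follows their method, with an extra $L^1$ term that turns their modulus into the peak modulus. Pairwise constructions for unions of convex sets appear in Cai and Low (2004). Our selection rule is of the type studied by Goldenshluger and Lepski (2011). In reinforcement learning, Xie and Jiang (2021) introduced pairwise tournaments, under a coverage assumption on the dynamics.

## 8 Conclusion

When convex prior knowledge concerns only the value function, the difficulty of batch reinforcement learning is determined by how well the data cover the peaks of the class. KBSF with suitable kernels nearly attains this limit, and the number of representative states it needs measures the sample complexity of the problem itself. For unions of convex classes, a committee plays the same role.

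Two questions remain open. One is whether a comparable characterization holds for control with adaptive access to a simulator. The other is the exact minimax rate for learning a policy.

## Appendix A: Theoretical Results

### A.1 Standard tools

We use the following facts, along with Hoeffding's inequality. The probabilistic inequalities can be found in Boucheron et al. (2013).

* **Minimax theorem** (Sion, 1958). Consider a separately continuous function that is affine in each of two variables ranging over convex sets. If one of the sets is compact, the infimum and the supremum can be exchanged.
* **Bernstein's inequality.** Let $X_i$ be independent, with $|X_i|\le B$ and $\sum_iEX_i^2\le v$. With probability at least $1-e^{-L}$, we have $\sum_i(X_i-EX_i)\le\sqrt{2vL}+2BL/3$.
* **Two-point bound.** If two laws have Kullback–Leibler divergence below $1/2$, then by Pinsker's inequality every test errs with probability greater than $1/4$ under one of them. The divergence between $\pm1$ variables with means $x_1$ and $x_0$ is at most $(x_1-x_0)^2/(1-x_0^2)$. For our pairs of MDPs, the chain rule bounds the divergence of the data by the integral of this quantity against $\nu_a$.
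* **Uniform deviations.** Let $\phi$ map into the ball of radius $R$ of a Hilbert space. Consider the functions $(\langle\phi(\cdot),f\rangle-c)_+$, with $f$ in the unit ball and $|c|\le1$. By symmetrization and contraction, the expected supremum of their mean minus their average over $t$ independent samples is at most $2(R+1)/\sqrt t$.

### A.2 Proofs

**Proof of Lemma 3.** Let $\epsilon=\omega_\alpha(\nu,1)$. If $\epsilon\ge1/5$, any single state will do, so assume $\epsilon<1/5$. The constant function $\min(1,1/(\alpha\sqrt n))$ is feasible in (2). Hence $R=\alpha\epsilon\sqrt n$ is at least $1$.

Take $w_s$ from Lemma 1 with $\sigma=1$. Since $1\in F$, we have $\|w_s\|_1\ge1-b_s(w_s)$. Substituting this in (4) gives
$$(1-\epsilon)\,b_s(w_s)+\|w_s\|_2\le\alpha\epsilon.$$
The class $F$ is equicontinuous. We may therefore make $w_s$ constant on each cell of a finite measurable partition of $\mathbb S$, while keeping $b_s(w_s)\le2\alpha\epsilon$ and $\|w_s\|_2\le\alpha\epsilon$.

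Let $\mu=\nu/n$ and $\phi(s)=nw_s\in L^2(\mu)$. Then $\phi(s)$ has norm at most $R$, and

$$
|f(s)-\langle\phi(s),f\rangle|\le2\alpha\epsilon\qquad\text{for all }f\in F\text{ and }s\in\mathbb S.\tag{10}
$$

By the uniform deviation bound, there are $n^3$ states, forming a set $\bar S$, whose averages underestimate the $\mu$-mean of every function $(\langle\phi,f\rangle-c)_+$ by at most
$$\frac{4R}{n^{3/2}}<\frac{\alpha\epsilon}{2R^2}.$$
The last inequality is equivalent to $8(\alpha\epsilon)^2<1$.

Now let $f\in F$ have norm $M>5\epsilon$. Rescale $f$ to have any norm $M'\in(\epsilon,M]$. The result is infeasible in (2) and has the same peak as $f$, so $(\alpha M')^2\nu(\mathrm{Pk}_\alpha(f))>1$. Letting $M'$ decrease to $\epsilon$ gives $\mu(\mathrm{Pk}_\alpha(f))\ge R^{-2}$.

After replacing $f$ by $-f$ if necessary, we have $f>(1-\alpha)M$ on a set of $\mu$-measure at least $1/(2R^2)$. Take $c=(1-\alpha)M-3\alpha\epsilon\in[0,1]$. By (10), the function $(\langle\phi,f\rangle-c)_+$ has mean at least $\alpha\epsilon/(2R^2)$. It is therefore positive at some $\bar s\in\bar S$. Using (10) again,
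$$f(\bar s)>(1-\alpha)M-5\alpha\epsilon>(1-2\alpha)M.$$
So $\bar S$ meets the $2\alpha$-peak of every $f\in F$ with $\|f\|>5\epsilon$. ∎

**Proof of Proposition 3.** Suppose that $n$ transitions per action suffice, and let $\alpha=2/H$. Proposition 2(ii), applied with $H/8$ in place of $H$, gives

$$
\omega_\alpha(\nu_a,1)\le8\epsilon.\tag{11}
$$

Any $f\in F$ with $\|f\|\ge9\epsilon$ can be rescaled to norm $9\epsilon$ without changing its peak. The rescaled function is infeasible in (2), so $(9\alpha\epsilon)^2\nu_a(\mathrm{Pk}_\alpha(f))>1$. Hence $m^*(\alpha,9\epsilon)\le(9\alpha\epsilon)^2n$, which is the lower bound.

For the upper bound, let $\alpha=1/(4H)$ and $\delta=1/4$. Take a measure of mass at most $2\bar m$ as in the definition of $\bar m$. Normalize it, and draw all start states from it. If $f\in F$ and $\|f\|\ge\epsilon/10$, then integrating over $\mathrm{Pk}_{\alpha/2}(f)$ gives
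$$\int\big(|f|-(1-\alpha)\|f\|\big)_+^2\,d\nu_a\ge\Big(\frac{\alpha\epsilon}{20}\Big)^2\frac{n}{2\bar m}.$$

For $n$ of the stated order, the right side exceeds $64\log(8n^3|A|)\ge\sigma^2$. Thus $\omega_\alpha(\nu_a,\sigma)\le\epsilon/10$. With $\bar S$ from Lemma 3 we get $\epsilon_1\le\epsilon/2$, and Proposition 1 applies. ∎

**Proof of Proposition 4.** Suppose that $n$ transitions per action suffice, and let $\alpha=2/H$. By (11) and Lemma 3, some set $\bar S$ of at most $n^3$ states has $\omega_{2\alpha}(\bar S,0)\le40\epsilon<1/2$.

Given $f\in F$, the function $g=(f-\max f+2)/4$ belongs to $F$, is nonnegative, and has norm $1/2$. So $g(\bar s)>(1-2\alpha)/2$ for some $\bar s\in\bar S$. This says that $f(\bar s)>\max f-8/H$. By the minimax theorem, with $D$ ranging over probability vectors,
$$\min_D\max_{f\in F}\Big[f(s)-\sum_jD_jf(\bar s_j)\Big]=\max_{f\in F}\Big[f(s)-\max_jf(\bar s_j)\Big]\le\frac8H.$$
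Since $F$ is symmetric, $m^+(8/H)\le n^3$.

For the upper bound, put $u=\epsilon/(2H)$, and take $\bar S$ and $D$ attaining $m^+(u)$. Sample each pair $(\bar s_j,a)$ equally often, and let $K$ average the transitions of each pair. By Hoeffding's inequality, with probability at least $3/4$, every average of $r+\gamma V^*(\hat s)$ is within $u$ of $Q^*(\bar s_j,a)$. Equations (1) then give
$$\|\tilde Q-Q^*\|\le2u+\gamma\|\tilde Q-Q^*\|,$$
so $\|\tilde Q-Q^*\|\le\epsilon$. ∎

**Proof of Proposition 5.** Let $p=\min(\beta,2)$. By Proposition 3, it suffices to show that $m^*(\alpha,\epsilon)$ is of order $\alpha^{-d/p}\epsilon^{-d/\beta}$ for $\alpha\le1/4$ and small $\epsilon$. All constants below depend only on $\beta$ and $d$.

Let $f\in F_\beta$ satisfy $|f(s^*)|=\|f\|=M\ge\epsilon$. We claim that

$$
|f(s)|\ge M-CM^{1-p/\beta}|s-s^*|^p.\tag{12}
$$

For $\beta\le1$, this is the Hölder condition. For $1<\beta\le2$, it follows from the Hölder condition on $\nabla f$ together with $\nabla f(s^*)=0$.

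For $\beta>2$, view $f$ as a periodic function on $\mathbb R^d$. Its Taylor polynomial of degree $\ell$ at any point is bounded by $CM$ on the ball of radius $M^{1/\beta}$ around that point. All norms on polynomials of degree at most $\ell$ are equivalent, so the second derivatives of $f$ are bounded by $CM^{1-2/\beta}$. Together with $\nabla f(s^*)=0$, this gives (12).

By (12), $\mathrm{Pk}_\alpha(f)$ contains a ball of radius $c\,\alpha^{1/p}\epsilon^{1/\beta}$. A multiple of the uniform measure therefore gives the upper bound on $m^*$. A grid with spacing of the same order meets every such peak, so it can replace the set supplied by Lemma 3.

For the lower bound, let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in $\{|x|\le1/4\}$, with $\chi(0)=1$. The function $\psi(x)=(1-|x|^p)\chi(x)$ has finite Hölder norm of order $\beta$. Put $u=C\epsilon^{1/\beta}$. For $C$ large enough and $u\le1$, the functions
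$$f_z(s)=\epsilon\,\psi\big((s-z)/u\big),\qquad z\in\mathbb S,$$
belong to $F_\beta$ and have norm $\epsilon$.

The peak of $f_z$ lies in the ball of radius $u\alpha^{1/p}$ around $z$. If a measure gives mass at least $1$ to all these balls, integration over $z$ shows that its total mass is at least $c\,(u\alpha^{1/p})^{-d}$. ∎

**Proof of Proposition 8.** Let $\alpha=2k/H$, and suppose that $16n<m^*(\alpha,9\epsilon)$. Then some $f\in F$ with $M=\|f\|\ge9\epsilon$ has $\mu(\mathrm{Pk}_\alpha(f))<1/(16n)$. Define $g$, $V_0$ and $V_1$ from $f$ as in the proof of Proposition 2(ii).

Let action $a$ move from $s$ to a state where $g$ equals $\min(g(s)/\gamma,M)$. Such a state exists because $\mathbb S$ is connected, and it can be chosen measurably because $\mathbb S$ is compact and $g$ is continuous. The reward of $a$ is $\pm1$ with mean $V_v-\gamma PV_v$. Every other action pays $-\frac12$ and draws the next state from $\mu$. As before, both MDPs belong to $\mathcal M(F,H)$, and their rewards differ only where $g>\gamma M$.

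With probability at least $7/8$, two things happen. No state drawn from $\mu$ and used as a start state lies in the peak, and action $a$ is never chosen $k$ times in a row.

Outside the peak we have $g\le(1-k/H)M\le\gamma^kM$, and each use of $a$ multiplies $g$ by at most $1/\gamma$. On the event above, every start state therefore has $g\le\gamma M$. So the two laws of the data are within total variation distance $1/8$.

The two value functions differ by $M/4>2\epsilon$. Any estimator thus fails on one of the two MDPs with probability at least $7/16$, a contradiction. ∎
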